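# Variation as the exact model complexity of perceptron networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural networks; Model complexity; Variational norms; Inverse theorems; Nikol'skii–Besov spaces; Noise sensitivity

## Abstract

The variation of a function with respect to a dictionary bounds from above the number of network units needed to approximate it. We ask whether this bound becomes an equality in some ambient norm. For Heaviside ($k=0$) and ReLU$^k$ perceptrons it does so in the Nikol'skii space $B^{k+1/2}_{2,\infty}$ of a bounded convex domain and in its Gaussian analogue. For every $\mathcal C^k$ function in the space, $\sqrt n$ times the error of best approximation by $n$ units with unrestricted weights converges to the variation with respect to the normalized units. In a projective version of the norm, the limit is the $\mathcal L^1$-norm of the output-weight function given by Radon inversion. We also determine for which other integrability exponents such a law holds up to a constant factor.

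## 1. Introduction

Many estimates of the size of neural networks start from a representation

$$f(x)=\int_A w(a)\phi(x,a)\,da$$

of a function as a network with infinitely many units from a dictionary $G=\{\phi(\cdot,a)\mid a\in A\}$. Kůrková (2012) proved that the $G$-variation of such a function is at most $\|w\|_{\mathcal L^1}$ in every ambient space where bounded linear functionals commute with these integrals. For units of norm at most one in a Hilbert space, the theorem of Maurey (Pisier, 1981), Jones (1992) and Barron (1993) then gives

$$\|f-\operatorname{span}_nG\|\le\frac{\|f\|_G}{\sqrt n}\le\frac{\|w\|_{\mathcal L^1}}{\sqrt n}.\tag{1}$$

Kůrková's framework leaves the ambient norm free, which suggests a question. *Is there an ambient norm in which the variational bound for perceptrons is asymptotically an equality for every continuous function?*

In the usual norms the answer is negative. Makovoz (1996) showed that compactness of the dictionary improves the order to $o(n^{-1/2})$. For ReLU$^k$ units on a ball in $\mathbb R^d$, Siegel and Xu (2024) found the worst-case $\mathcal L^2$-exponent $\frac12+\frac{2k+1}{2d}$ under a bound on the output weights. Siegel (2023) obtained rates for uniform approximation of derivatives up to order $k$.

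Converse statements come with side conditions. The inverse theorem of E, Ma, and Wu (2022) assumes that the approximating networks have bounded weight norms. The lower bound of Mao and Xu (2025) for individual functions on the sphere depends on the separation of the hidden parameters. The closest precedent for what we seek is univariate. By a theorem of Kahane (1961; see DeVore, 1998), a continuous function on an interval has total variation at most $V$ if and only if, for all $n$, it is uniformly within $V/(2n)$ of the step functions with $n$ pieces.

Here we answer the question affirmatively in all dimensions. The norm is that of $B^{k+1/2}_{2,\infty}$, the smallest of the spaces $B^s_{2,q}$ that contains the units. With $G$ the normalized dictionary, we prove

$$\lim_{n\to\infty}\sqrt n\,\|f-\operatorname{span}_nG\|=\|f\|_G\in[0,\infty]\tag{2}$$

for every $\mathcal C^k$ function in the space, with no restriction on any network parameter. We also determine the error at every fixed $n$ up to absolute constants. To our knowledge, even the upper bound $O(n^{-1/2})$ is new at this smoothness, as is the resulting description of the local Barron space by a rate of approximation alone.

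The lower bound in (2) is elementary. It rests on the fact that critical Besov norms detect jumps (see Poliakovsky, 2018). The upper bound needs more work, because the space has no nontrivial type and infinite networks are not Bochner integrals in it. We combine stratified sampling, as used by Makovoz (1996), with symmetrization and chaining over scales.

Section 2 shows why the usual spaces cannot answer the question. Section 3 introduces the class of norms and dictionaries that we use. Lower bounds are proven in Section 4 and matching upper bounds in Section 5. Section 6 treats perceptrons, Section 7 treats other integrability exponents, and Section 8 is a discussion. A maximal inequality is proven in the Appendix.

## 2. Variational norms in separable spaces

Let $G=-G$ be a bounded subset of a real normed space $\mathcal Y$. We write $\operatorname{span}_nG$ for the set of linear combinations of at most $n$ elements of $G$. The *$G$-variation* (Barron, 1992; Kůrková, 2012) is

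$$\|f\|_{G,\mathcal Y}:=\inf\{c>0\mid f/c\in\operatorname{cl}_{\mathcal Y}\operatorname{conv}G\}.$$

Its balls are closed in $\mathcal Y$, so it is lower semicontinuous.

A Banach space has *type 2* if $\mathbb E\|\sum\xi_i\|^2\le C\sum\mathbb E\|\xi_i\|^2$ for independent centered random elements $\xi_i$. Examples are Hilbert spaces and the Lebesgue and Sobolev spaces with $2\le p<\infty$. The following is a version of Makovoz's argument.

**Proposition 2.1.** *Let $\mu$ be a Borel probability measure on the unit ball of a separable Banach space of type 2, and let $f=\int g\,d\mu(g)$. For each $n$ there are probability measures $\mu_{n,1},\dots,\mu_{n,n}$ with average $\mu$ such that independent $g_i$ with laws $\mu_{n,i}$ satisfy*

$$\mathbb E\Big\|\sum_{i=1}^ng_i-nf\Big\|^2=o(n).$$

**Proof.** Given $\delta>0$, partition the ball into Borel sets $B_0,\dots,B_m$ with $\mu(B_0)\le\delta$ and $\operatorname{diam}B_j\le\delta$ for $j\ge1$. Split $[0,1]$ into intervals $I_j$ of lengths $\mu(B_j)$ and put

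$$\mu_{n,i}=n\sum_{j:\,\mu(B_j)>0}\Big|I_j\cap\Big[\frac{i-1}n,\frac in\Big]\Big|\;\mu(\cdot\mid B_j).$$

These measures have average $\mu$. All but at most $\delta n+m$ of them are concentrated on one of $B_1,\dots,B_m$. Hence $\sum_i\mathbb E\|g_i-\mathbb Eg_i\|^2\le\delta^2n+4(\delta n+m)$. Apply the type inequality and let $\delta$ tend to zero slowly with $n$. □

In such a space, every infinite network with bounded units and integrable output weights therefore has error $o(n^{-1/2})$.

## 3. Ambient norms induced by scales of seminorms

Let $\mathcal H$ be a separable Hilbert space. Let $\langle\cdot,\cdot\rangle_t$, $0<t\le T$, be positive semidefinite symmetric bilinear forms on $\mathcal H$, with seminorms $\|\cdot\|_t$. Put

$$\|u\|_{\mathcal X}:=\sup_{0<t\le T}\|u\|_t,\qquad\mathcal X:=\{u\in\mathcal H\mid\|u\|_{\mathcal X}<\infty\}.$$

We call this family a *scale* if there are constants $C_0$ and $C_\tau$, $0<\tau\le T$, such that

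$$\|u\|_{\mathcal H}\le C_0\|u\|_{\mathcal X},\qquad\sup_{t\ge\tau}\|u\|_t\le C_\tau\|u\|_{\mathcal H}.\tag{3}$$

A nonempty dictionary $G=-G\subset\mathcal H$ is *resolved* by the scale if the following hold.

- **(R1)** $G\cup\{0\}$ is compact in $\mathcal H$.
- **(R2)** $\|g\|_t\le1$ for all $g\in G$ and all $t$.
- **(R3)** For $g,h\in G$, the function $t\mapsto\langle g,h\rangle_t$ extends to a continuous function on $[0,T]$ of total variation at most 2. Moreover, $\langle g,g\rangle_0=1$, and $\langle g,h\rangle_0=0$ if $h\ne\pm g$.

We assume these conditions through Section 5 and write

$$\|f\|_G:=\|f\|_{G,\mathcal H},\qquad E_n(f):=\|f-\operatorname{span}_nG\|_{\mathcal X}.$$

Each $\|\cdot\|_t$ is continuous on $\mathcal H$, so $\|f\|_{\mathcal X}\le\|f\|_G$. In $\mathcal X$, the units have norm one and mutual distances at least $\sqrt2$. Thus $\mathcal X$ is nonseparable when $G$ is uncountable. All vector integrals below are taken in $\mathcal H$.

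We call $f\in\mathcal X$ *jump-free* if $\lim_{t\to0}\langle f,g\rangle_t=0$ for every $g\in G$.

**Lemma 3.1.** (i) *If $f$ is jump-free and $0<V=\|f\|_G<\infty$, then $f=V\int g\,d\mu(g)$ for a nonatomic probability measure $\mu$ on $G$.*

(ii) *If $f=\int g\,d\nu(g)$ for a finite nonatomic signed measure $\nu$ on $G$, then $\|f\|_t\to0$ as $t\to0$. In particular, $f$ is jump-free.*

**Proof.** (i) The closed convex hull of a compact set consists of the barycenters of probability measures on that set. So $f=V\int g\,d\mu$ for a probability measure $\mu$ on $G\cup\{0\}$. No positive measure of mass less than $V$ represents $f$. Hence $\mu\{0\}=0$ and $\min(\mu\{g\},\mu\{-g\})=0$ for all $g\in G$. By dominated convergence,

$$0=\lim_{t\to0}\langle f,g\rangle_t=V\big(\mu\{g\}-\mu\{-g\}\big).$$

Thus $\mu$ has no atoms.

(ii) We have $\|f\|_t^2=\iint\langle g,h\rangle_t\,d\nu(g)\,d\nu(h)$. The integrand is bounded and tends to zero outside the null set $\{h=\pm g\}$. □

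## 4. Lower bounds on model complexity

We call a network $\sum_{i=1}^nc_ig_i$ *reduced* if all $c_i\ge0$ and $g_i\ne\pm g_j$ for $i\ne j$. Every network can be reduced without adding units. The next theorem shows that the error of a network controls its output weights.

**Theorem 4.1.** *Let $f$ be jump-free and let $f_n=\sum_{i=1}^nc_ig_i$ be reduced. Then*

$$\|f_n\|_G\le\|c\|_1\le\sqrt n\,\|c\|_2\le\sqrt n\,\|f-f_n\|_{\mathcal X}.\tag{4}$$

*Consequently $\liminf_n\sqrt n\,E_n(f)\ge\|f\|_G$, and for all $n$ and all nonzero $l\in\mathcal X^*$,*

$$E_n(f)\ge\frac{|l(f)|}{\sqrt n\,\sup_{g\in G}|l(g)|+\|l\|}.\tag{5}$$

**Proof.** By (R3) and the assumption on $f$,

$$\|f-f_n\|_t^2\ge\|f_n\|_t^2-2\langle f,f_n\rangle_t\longrightarrow\|c\|_2^2\qquad(t\to0).$$

This proves the last inequality in (4), and the others are immediate.

Suppose that $L=\liminf\sqrt n\,E_n(f)$ is finite. Along a subsequence choose $f_n\in\operatorname{span}_nG$ with $\sqrt n\,\|f-f_n\|_{\mathcal X}\to L$. Then $f_n\to f$ in $\mathcal H$ and $\|f_n\|_G\le L+o(1)$. Lower semicontinuity gives $\|f\|_G\le L$.

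Finally, (5) follows from (4) and $|l(f)|\le\|c\|_1\sup_G|l|+\|l\|\,\|f-f_n\|_{\mathcal X}$. □

Kůrková (2012, Theorem 4.1) expresses variation as the supremum of the ratios $|l(f)|/\sup_G|l|$. By (5), each functional in that characterization also bounds the number of units from below.

## 5. Exact model complexity of infinite networks

We first estimate the error at a fixed $n$. Consider the value of the convex problem

$$K(f,\lambda):=\inf_{h\in\mathcal X}\big\{\|f-h\|_{\mathcal X}+\lambda\|h\|_G\big\},$$

which is a $K$-functional in the usual sense (DeVore, 1998). Throughout, $\epsilon_i$ denote independent uniform signs that are independent of all other variables.

**Theorem 5.1.** *For all $f\in\mathcal X$ and all $n$, we have $E_n(f)\le15\|f\|_G/\sqrt n$ and $\|f\|_{G,\mathcal X}=\|f\|_G$. If $f$ is jump-free, then*

$$\tfrac12K(f,n^{-1/2})\le E_n(f)\le15\,K(f,n^{-1/2}).\tag{6}$$

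**Proof.** Fix $g_1,\dots,g_n\in G\cup\{0\}$ and let $Z_t=\sum_{i<j}\epsilon_i\epsilon_j\langle g_i,g_j\rangle_t$. Then

$$\Big\|\sum\epsilon_ig_i\Big\|_{\mathcal X}^2\le n+2Z_0+2\sup_t|Z_t-Z_0|.$$

Since $\mathbb EZ_0=0$, Lemma A.1 and (R3) bound the expectation by $n+38\sqrt2\,n\le55n$.

Let $V=\|f\|_G<\infty$ and write $f=V\int g\,d\mu$ for a probability measure $\mu$ on $G\cup\{0\}$. Draw $g_1,\dots,g_n$ independently from $\mu$. The function $\|\cdot\|_{\mathcal X}$ is convex and lower semicontinuous on $\mathcal H$, so Jensen's inequality and symmetrization give

$$\mathbb E\Big\|f-\frac Vn\sum g_i\Big\|_{\mathcal X}\le\frac{2V}n\,\mathbb E\Big\|\sum\epsilon_ig_i\Big\|_{\mathcal X}\le\frac{15V}{\sqrt n}.$$

The approximants lie in $V\operatorname{conv}G$, so $\|f\|_{G,\mathcal X}\le V$. The reverse inequality follows from (3).

The upper bound in (6) follows from $E_n(f)\le\|f-h\|_{\mathcal X}+E_n(h)$. For the lower bound, take $h\in\operatorname{span}_nG$ in the definition of $K$ and use (4). □

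Our main theorem replaces the constant 15 by 1 in the limit.

**Theorem 5.2.** *For every jump-free $f\in\mathcal X$,*

$$\lim_{n\to\infty}\sqrt n\,E_n(f)=\|f\|_G\in[0,\infty].$$

*When the limit is finite, it is attained by networks $f_n$ whose $n$ output weights all equal $\|f\|_G/n$ and which satisfy $\|f-f_n\|_{\mathcal H}=o(n^{-1/2})$.*

**Proof.** By Theorem 4.1 and homogeneity, it suffices to prove the upper bound when $\|f\|_G=1$. Take $\mu$ from Lemma 3.1(i), and take independent $g_i$ from Proposition 2.1 applied in $\mathcal H$. Their laws $\mu_i\le n\mu$ are nonatomic. Put

$$\xi_i=g_i-\mathbb Eg_i,\qquad\Xi=\sum_i\xi_i=\sum_ig_i-nf.$$

Primes denote independent copies. Fix $\tau\in(0,T]$ and write

$$\|\Xi\|_t^2=D_t+2O_t,\qquad D_t=\sum_i\|\xi_i\|_t^2,\qquad O_t=\sum_{i<j}\langle\xi_i,\xi_j\rangle_t.$$

*Large scales.* By (3) and Proposition 2.1,

$$\mathbb E\sup_{t\ge\tau}\|\Xi\|_t^2\le C_\tau^2\,\mathbb E\|\Xi\|_{\mathcal H}^2=o(n).\tag{7}$$

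*Diagonal terms.* We have $\mathbb ED_t\le\sum_i\mathbb E\|g_i\|_t^2\le n$. The function

$$t\mapsto\|\xi_i\|_t^2=\iint\langle g_i-h_1,g_i-h_2\rangle_t\,d\mu_i(h_1)\,d\mu_i(h_2)$$

is continuous on $[0,T]$ and has total variation at most 8. It equals 1 at $t=0$, because $\mu_i$ is nonatomic. We symmetrize and apply Lemma A.1 conditionally on the units. This gives

$$\mathbb E\sup_tD_t\le n+\mathbb E\sup_t\Big|\sum_i\epsilon_i\big(\|\xi_i\|_t^2-\|\xi_i'\|_t^2\big)\Big|\le n+304\sqrt n.\tag{8}$$

*Off-diagonal terms at small scales.* Let $v_\tau(g,h)$ be the total variation of $\langle g,h\rangle_t$ on $[0,\tau]$. It is a Borel function of $(g,h)$. By (R3), it is bounded by 2 and tends to zero with $\tau$ for each pair. Hence

$$\eta(\tau):=\iint v_\tau(g,h)^2\,d\mu(g)\,d\mu(h)\longrightarrow0\qquad(\tau\to0).$$

For $i<j$, the quantity $\langle\xi_i,\xi_j\rangle_t$ is the expectation over the primed variables of

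$$a_{ij}(t)=\langle g_i-g_i',g_j-g_j'\rangle_t.$$

Almost surely $a_{ij}(0)=0$. The total variation of $a_{ij}$ on $[0,\tau]$ is at most a sum of four variables distributed as $v_\tau(g_i,g_j)$. The differences $g_i-g_i'$ are independent and symmetric. Therefore Jensen's inequality and Lemma A.1 give

$$\mathbb E\sup_{t\le\tau}|O_t|\le\mathbb E\sup_{t\le\tau}\Big|\sum_{i<j}\epsilon_i\epsilon_ja_{ij}(t)\Big|\le19\Big(16\sum_{i<j}\mathbb E\,v_\tau(g_i,g_j)^2\Big)^{1/2}\le54\,n\sqrt{\eta(\tau)}.\tag{9}$$

In the last step we used $\sum_i\mu_i=n\mu$, which bounds the sum over $i<j$ by $n^2\eta(\tau)/2$.

*Conclusion.* By (7)–(9),

$$\limsup_n\frac1n\mathbb E\|\Xi\|_{\mathcal X}^2\le1+108\sqrt{\eta(\tau)}.$$

The construction does not depend on $\tau$, so the left side is at most 1. Choose positive $\delta_n\to0$ with $\mathbb E\|\Xi\|_{\mathcal H}^2\le\delta_n^2n$. Some realization satisfies

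$$\|\Xi\|_{\mathcal X}^2+\delta_n^{-1}\|\Xi\|_{\mathcal H}^2\le(1+o(1))\,n.$$

For this realization, $f_n=\frac1n\sum g_i$ has the required properties. □

Equivalently, the least number of units needed for accuracy $\varepsilon$, multiplied by $\varepsilon^2$, tends to $\|f\|_G^2$. The equality also determines the form of asymptotically best networks.

**Corollary 5.3.** *Let $f$ be jump-free with $0<V=\|f\|_G<\infty$. Let $f_n=\sum_{i=1}^nc_{n,i}g_{n,i}$ be reduced networks with $\sqrt n\,\|f-f_n\|_{\mathcal X}\to V$. Then $\sum_i|c_{n,i}-V/n|\to0$, and every weak limit point $\mu$ of the measures $\frac1n\sum_i\delta_{g_{n,i}}$ satisfies $f=V\int g\,d\mu$.*

**Proof.** By (4) and lower semicontinuity, both $\|c_n\|_1$ and $\sqrt n\,\|c_n\|_2$ tend to $V$. Hence

$$\Big(\sum_i|c_{n,i}-V/n|\Big)^2\le n\|c_n\|_2^2-2V\|c_n\|_1+V^2\longrightarrow0.$$

So $\frac Vn\sum_ig_{n,i}\to f$ in $\mathcal H$. By (R1), barycenters pass to weak limits. □

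## 6. Model complexity of perceptron networks

Fix an integer $k\ge0$ and let $\vartheta$ be the Heaviside function. For $e\in S^{d-1}$ and $b\in\mathbb R$ put

$$\phi_{e,b}(x)=\frac{(e\cdot x+b)^k}{k!}\,\vartheta(e\cdot x+b),\qquad H_{e,b}=\{x\mid e\cdot x+b=0\}.$$

Then $\nabla^k\phi_{e,b}=\vartheta(e\cdot x+b)\,e^{\otimes k}$. We identify a function $u$, modulo polynomials of degree at most $k$, with the tensor field $U=\nabla^ku$ modulo constants. Tensors carry the Euclidean norm, and $\mathcal H$ is the space of square-integrable tensor fields on $\Omega$ modulo constants. We consider two settings.

**(L)** The set $\Omega\subset\mathbb R^d$ is bounded, open and convex, and carries Lebesgue measure. With $T=\operatorname{diam}\Omega$ and $\beta_d=\int_{S^{d-1}}|\theta_1|\,d\theta$, put

$$\|U\|_t^2=\frac1{\beta_dt}\int_{S^{d-1}}\int_{\Omega\cap(\Omega-t\theta)}|U(x+t\theta)-U(x)|^2\,dx\,d\theta,\qquad s(e,b)^2=\operatorname{vol}_{d-1}(H_{e,b}\cap\Omega).$$

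Here $\|\cdot\|_{\mathcal X}$ is the direction-averaged seminorm of $B^{k+1/2}_{2,\infty}(\Omega)$.

**(N)** The set $\Omega=\mathbb R^d$ carries the standard normal distribution. Let $X_r=Y\cos r+Y'\sin r$, where $Y,Y'$ are independent standard normal vectors. With $T=\pi/2$, put

$$\|U\|_t^2=\frac\pi t\,\mathbb E|U(X_t)-U(X_0)|^2,\qquad s(e,b)^2=\exp(-b^2/2).$$

This measures Gaussian noise sensitivity, in the angular parameterization of Kindler and O'Donnell (2012).

In both settings we write $\|U\|_t^2=\int|\Delta U|^2\,d\kappa_t$, where $\kappa_t$ is a measure on pairs of points and $\Delta U(x,y)=U(y)-U(x)$. The normalized dictionary is

$$G=\{\pm\phi_{e,b}/s(e,b)\mid s(e,b)>0\}.$$

Normalization does not change $\operatorname{span}_nG$.

**Lemma 6.1.** *In settings (L) and (N), the seminorms form a scale that resolves $G$. Every $U\in\mathcal X$ that is continuous on $\Omega$ is jump-free.*

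**Proof.** The second inequality in (3) is clear. In (L), the first follows from

$$\int_\Omega\int_\Omega|U(x)-U(y)|^2\,dx\,dy=\beta_d\int_0^Tt^d\|U\|_t^2\,dt.$$

In (N), it follows from $\|U\|_{\pi/2}=2\|U\|_{\mathcal H}$.

*Condition (R1).* The unit $\phi_{e,b}/s(e,b)$ depends continuously in $\mathcal H$ on $(e,b)\in\{s>0\}$. It suffices to show that it tends to zero as $(e,b)$ leaves the compact subsets of this set. Its squared norm is at most $v/s^2$, where $v$ is the smaller of the measures of the two sides of $H_{e,b}$ in $\Omega$. In (L), the relative isoperimetric inequality $v^{(d-1)/d}\le C_\Omega s^2$ gives $v/s^2\le C_\Omega v^{1/d}\to0$. In (N), $v/s^2=O(1/|b|)$.

*Conditions (R2) and (R3).* Let $\chi=\vartheta(e\cdot x+b)$ and $\chi'=\vartheta(e'\cdot x+b')$, with hyperplanes $H,H'$ and normalizing factors $s,s'$. The form $\langle\cdot,\cdot\rangle_t$ on the corresponding elements of $G$ equals

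$$\frac{(e\cdot e')^k}{ss'}\,J(t),\qquad J(t):=\int\Delta\chi\,\Delta\chi'\,d\kappa_t.$$

Units with the same hyperplane coincide in $\mathcal H$ up to sign.

In (L), give the oriented lines $y+\mathbb R\theta$, $y\perp\theta$, the measure $d\Lambda=\beta_d^{-1}dy\,d\theta$. The set $\Gamma$ of lines crossing $H\cap\Omega$ has measure $s^2$. Define $\Gamma'$ likewise. For a line in $\Gamma\cap\Gamma'$, identify its chord in $\Omega$ with $(0,L)$, and let $r_1\le r_2$ be the two crossing points. Measuring the subintervals of length $t$ that contain both points gives

$$J(t)=\int_{\Gamma\cap\Gamma'}\operatorname{sgn}(\theta\cdot e)\operatorname{sgn}(\theta\cdot e')\,\min\Big\{\Big(1-\frac{r_2-r_1}t\Big)_+,\ \frac{\min(r_1,L-r_2,L-t)_+}t\Big\}\,d\Lambda.$$

The first entry of the minimum is nondecreasing in $t$ and the second is nonincreasing. So the minimum is continuous and unimodal with values in $[0,1]$. As $t\to0$, it tends to 1 if $r_1=r_2$ and to 0 otherwise. Hence $J$ is continuous, with total variation at most $2\Lambda(\Gamma\cap\Gamma')\le2ss'$. If $\chi=\chi'$, then $J(t)\le s^2=J(0+)$. If $H\ne H'$, almost no line meets $H\cap H'$, so $J(0+)=0$.

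In (N), the amplitude of $r\mapsto e\cdot X_r$ exceeds $|b|$ on an event $\Gamma$ of probability $s^2$. On this event the ellipse $(X_r)$ crosses $H$ upwards at a time $r_1$ and downwards at a time $r_2$ in $\mathbb R/2\pi\mathbb Z$. Define $\Gamma',r_1',r_2'$ likewise. The pair $(X_r,X_{r+t})$ has the same law for all $r$. Averaging over $r$ gives

$$J(t)=\frac12\,\mathbb E\Big[\mathbf 1_{\Gamma\cap\Gamma'}\sum_{i,j=1}^2(-1)^{i+j}\Big(1-\frac{\operatorname{dist}(r_i,r_j')}t\Big)_+\Big].\tag{10}$$

Each of the four terms is continuous, monotone and bounded by 1. So $J$ is continuous, with total variation at most $2\,\mathbb P(\Gamma\cap\Gamma')\le2ss'$. If $\chi=\chi'$, the terms with $i\neq j$ are nonpositive and tend to zero, so $J(t)\le s^2=J(0+)$. If $H\ne H'$, the ellipse almost surely misses $H\cap H'$, which is empty or has codimension two. So $J(0+)=0$.

*Continuous fields.* Fix $\delta>0$ and let $m_t=\kappa_t\{\Delta\chi\ne0,\ |\Delta U|>\delta\}$. Express $m_t$ as an integral over the lines or ellipses in $\Gamma$, as above. Each curve contributes at most 1. It contributes 0 for small $t$, because $U$ is continuous at its crossing points. So $m_t\to0$. By the Cauchy–Schwarz inequality,

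$$|\langle U,\chi e^{\otimes k}\rangle_t|\le\delta s^2+\|U\|_{\mathcal X}\,m_t^{1/2}.$$

Let $t\to0$ and then $\delta\to0$. □

Theorems 5.1 and 5.2 now answer our question.

**Theorem 6.2.** *In setting (L) or (N), let $f\in\mathcal C^k(\Omega)$ satisfy $\|f\|_{\mathcal X}<\infty$. Then*

$$\lim_{n\to\infty}\sqrt n\,\inf_{c_i,e_i,b_i}\Big\|f-\sum_{i=1}^nc_i\phi_{e_i,b_i}\Big\|_{\mathcal X}=\|f\|_G\in[0,\infty].$$

*Moreover, (6) holds for every $n$, with constants independent of $d$, $k$ and $\Omega$.*

Polynomials of degree at most $k$ cost a bounded number of units. By the Poincaré inequality and the last assertion of Theorem 5.2, the limit is therefore unchanged if the Sobolev norm of $\mathcal W^{k,2}$ is added to the seminorm $\|\cdot\|_{\mathcal X}$.

The norm $\|f\|_G$ charges the unit $\phi_{e,b}$ the price $s(e,b)$. It is a weighted variation of the kind studied by DeVore, Nowak, Parhi, and Siegel (2025). Locally the weight is immaterial. We thus obtain a characterization of the ordinary variation spaces, which for $k=1$ are the Barron spaces (Siegel & Xu, 2023).

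**Corollary 6.3.** *For $f\in\mathcal C^k(\mathbb R^d)$ the following are equivalent.*

(i) *On every ball, $f$ differs by a polynomial of degree at most $k$ from $\int\phi_{e,b}\,d\nu(e,b)$ for some finite, compactly supported signed measure $\nu$.*

(ii) *On every ball, $E_n(f)=O(n^{-1/2})$ in setting (L).*

**Proof.** Under (i), $\|f\|_G\le\int s\,d|\nu|<\infty$, and Theorem 5.1 gives (ii).

Assume (ii), fix a ball $B$, and let $\Omega$ be the concentric ball of twice the radius. By Theorem 6.2, $\|f\|_G<\infty$ on $\Omega$. Units whose hyperplanes miss $\overline B$ are polynomials on $B$. For the remaining units, $s$ is bounded below by some $s_0>0$. So the restriction of $f$ to $B$ has variation at most $\|f\|_G/s_0$ with respect to the unnormalized units whose hyperplanes meet $\overline B$. These units form a continuous image of a compact set of parameters, so $f$ has the representation in (i). □

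We next remove the weight altogether by passing to homogeneous coordinates. Let $k=0$. For $u:\mathbb R^d\to\mathbb R$ define

$$\tilde u(z_0,z)=\operatorname{sgn}(z_0)\,u(z/z_0),\qquad\|u\|_{(2)}:=\|\tilde u\|_{\mathcal X},$$

where $\mathcal X$ is taken from setting (N) on $\mathbb R^{d+1}$. Since $\tilde u$ is odd, this is a norm. It dominates the $\mathcal L^2$-norm for the Cauchy distribution on $\mathbb R^d$.

Let $G_\vartheta$ be the set of functions $\vartheta(e\cdot x+b)$ on $\mathbb R^d$, and let

$$G_0=\{g_a\mid a\in S^d\},\qquad g_a(z_0,z)=\tfrac12\operatorname{sgn}\big(a\cdot(z_0,z)\big).$$

The set $G_0$ is the bias-free part of the dictionary in (N). It is compact, so it is resolved. The map $u\mapsto\tilde u$ sends $\vartheta(e\cdot x+b)-\frac12$ to $g_a$ with $a=(b,e)/\sqrt{1+b^2}$, and it sends the constant $\frac12$ to $g_{(1,0)}$. Converting a network between $G_\vartheta$ and $G_0$ therefore costs at most two units.

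Write $\arcsin r=\sum_{j\text{ odd}}\alpha_jr^j$, where $\alpha_j\asymp j^{-3/2}$. Sheppard's formula gives $\mathbb E\,g_a(X_t)g_{a'}(X_0)=\frac1{2\pi}\arcsin((a\cdot a')\cos t)$. Hence, for every finite signed measure $\lambda$ on $S^d$,

$$\Big\|\int g_a\,d\lambda(a)\Big\|_t^2=\frac1t\sum_{j\text{ odd}}\alpha_j(1-\cos^jt)\,\Big|\int a^{\otimes j}\,d\lambda(a)\Big|^2.\tag{11}$$

**Theorem 6.4.** *Let $w\in\mathcal L^1(S^{d-1}\times\mathbb R)$ satisfy $w(-e,-b)=-w(e,b)$, and let $f(x)=\int w(e,b)\,\vartheta(e\cdot x+b)\,de\,db$. Then*

$$\lim_{n\to\infty}\sqrt n\,\|f-\operatorname{span}_nG_\vartheta\|_{(2)}=\|w\|_{\mathcal L^1}.$$

*If $w\neq0$ and networks with $n$ distinct hyperplanes attain this limit, then the empirical distribution of their hyperplanes converges weakly to the law of $H_{e,b}$ under the density $|w|/\|w\|_{\mathcal L^1}$.*

**Proof.** Let $\nu$ be the image of $w\,de\,db$ on $S^d$. It is odd and nonatomic, and its total variation is $\|w\|_{\mathcal L^1}$. Since $\int w=0$, we have $\tilde f=\int g_a\,d\nu$. By Lemma 3.1(ii), $\tilde f$ is jump-free.

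By (11), a measure represents zero if and only if all its odd moments vanish, that is, if and only if it is even. This is the classical injectivity of the hemispherical transform on odd measures (see Rubin, 1999). So a positive measure $\lambda$ represents $\tilde f$ if and only if $\lambda(B)-\lambda(-B)=2\nu(B)$ for all Borel sets $B$. This forces $\lambda\ge2\nu^+$, and $2\nu^+$ is itself a solution.

Thus $\|\tilde f\|_{G_0}=\|w\|_{\mathcal L^1}$, and $2\nu^+$ is the only positive representing measure of this mass. Apply Theorem 5.2 and Corollary 5.3. □

For odd $d$ and $f\in\mathcal C^d(\mathbb R^d)$ of weakly controlled decay (for example, a compactly supported or a Schwartz function), Kainen, Kůrková, and Vogt (2007) proved such a representation with

$$w_f(e,b)=\frac{(-1)^{(d-1)/2}}{2(2\pi)^{d-1}}\int_{H_{e,b}}D_e^{(d)}f.$$

This weight is odd and integrable. So the quantity $\|w_f\|_{\mathcal L^1}/\sqrt n$ from the upper bound of Kůrková (2012, Corollary 6.2) is the exact asymptotic error in the norm $\|\cdot\|_{(2)}$.

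## 7. Dependence on the integrability exponent

We keep the homogeneous setting. For $1\le p<\infty$ put

$$\|u\|_{(p)}=\sup_t\|\Delta\tilde u\|_{\mathcal L^p(\kappa_t)},$$

and let $\|u\|_{(\infty)}$ be the essential supremum of $|u|$. Let $E_n^{(p)}(f)$ be the least error in this norm over $f_n$ with $\tilde f_n\in\operatorname{span}_nG_0$. For finite $p$ all units of $G_0$ have norm one, since $\Delta g_a\in\{0,\pm1\}$ almost everywhere.

**Theorem 7.1.** *Let $\tilde f$ be jump-free with $0<V=\|\tilde f\|_{G_0}<\infty$.*

(i) *If $1<p\le2$, then*

$$V\le\liminf_nn^{1-1/p}E_n^{(p)}(f)\le\limsup_nn^{1-1/p}E_n^{(p)}(f)\le2^{2/p-1}V.$$

(ii) *For all $n$, $E_n^{(1)}(f)\ge\frac12\|f\|_{(1)}>0$.*

(iii) *If $2<p\le\infty$ and $d\ge2$, then $V$ does not determine the order of the error. The functions $F_1(x)=\arctan x_1$ and $F_2(x)=\frac\pi2-\arctan|x|$ both satisfy the hypothesis with $V=\pi$, but*

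$$E_n^{(p)}(F_1)\le Cn^{-\frac12-(\frac12-\frac1p)},\qquad E_n^{(p)}(F_2)\ge c\,n^{-\frac12-\frac1d(\frac12-\frac1p)}.$$

*Here and in the proof, $c,C>0$ depend only on $d$ and $p$.*

**Proof.** (i), (ii) Let $1\le p\le2$, and let $\tilde f_n=\sum c_ig_i$ be reduced, with weight vector $\mathbf c$. As $t\to0$, each set $\{\Delta g_i\ne0\}$ has $\kappa_t$-measure tending to 1. The pairwise intersections of these sets have measure tending to 0, by (10) without the signs. So $\|\Delta\tilde f_n\|_{\mathcal L^p(\kappa_t)}\to\|\mathbf c\|_p$.

The union of these sets has measure at most $n$. On it, the $\mathcal L^p$-norm of $\Delta\tilde f$ tends to zero, by Lemma 3.1 and Hölder's inequality. Therefore

$$\|\mathbf c\|_1\le n^{1-1/p}\|\mathbf c\|_p\le n^{1-1/p}\|f-f_n\|_{(p)}.\tag{12}$$

For $p=1$ this gives $\|f\|_{(1)}\le\|f-f_n\|_{(1)}+\|\mathbf c\|_1\le2\|f-f_n\|_{(1)}$, which is (ii).

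Let $p>1$ and suppose that the right side of (12) is bounded along a subsequence. Along it, the centered functions $\tilde f_n$ are uniformly bounded. Taking $t=\pi/2$ shows that they converge to $\tilde f$ in $\mathcal L^p$, and hence in $\mathcal H$. Lower semicontinuity gives the lower bound in (i).

For the upper bound, take the networks from Theorem 5.2 and put $u=f-f_n$. Then $\|u\|_{(1)}\le2V$, and Hölder's inequality gives

$$\|u\|_{(p)}^p\le\|u\|_{(1)}^{2-p}\|u\|_{(2)}^{2(p-1)}\le(1+o(1))\,2^{2-p}V^pn^{1-p}.$$

(iii) We have $F_1(x)=\int(\vartheta(x_1+b)-\frac12)(1+b^2)^{-1}db$. By Sheppard's formula, $\tilde F_2=\int g_a\,d\mu$, where $\mu$ is the uniform measure of mass $\pi$ on the hemisphere $\{a_0>0\}$. Both representing measures are positive, nonatomic, of mass $\pi$, and singular to their reflections. As in the proof of Theorem 6.4, both functions are jump-free with $V=\pi$.

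A staircase with $n$ equal steps approximates $F_1$ with an error $u$ such that $\|u\|_{(\infty)}\le\pi/(2n)$ and $\|u\|_{(1)}\le2\pi$. For finite $p$ it follows that $\|u\|_{(p)}^p\le2\pi(\pi/n)^{p-1}$. This proves the first estimate.

For the second, let $u$ be the error of any network with $n$ units for $F_2$. Then $\tilde u=\int g_a\,d\lambda$, where $\mu-\lambda$ is supported on at most $n$ points. We flatten the moment tensors into matrices, a standard device for bounding tensor rank. Fixing the first index of $\int a^{\otimes(2i+1)}d\lambda$ to be 0 gives a matrix $M-R$, where

$$M=\int a_0\;a^{\otimes i}(a^{\otimes i})^{\top}d\mu(a),\qquad\operatorname{rank}R\le n.$$

Put $m=\int a_0\,d\mu>0$. The Hilbert–Schmidt norm of $M$ satisfies

$$\|M\|_{HS}^2\le\iint(a\cdot a')^{2i}\,d\mu\,d\mu\le Ci^{-d/2}.$$

Let $W$ be the span of the tensors $a^{\otimes i}$ as $a$ runs through a smallest $(2i)^{-1/2}$-net of $S^d$. Then $\dim W\le Ci^{d/2}$. For every $a\in S^d$, the orthogonal projection $P_W$ satisfies

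$$|P_Wa^{\otimes i}|^2\ge\big(1-\tfrac1{4i}\big)^{2i}\ge\tfrac12.$$

Hence $\operatorname{tr}(MP_W)\ge m/2$. Let $P$ be the orthogonal projection onto $W\cap\ker R$. Then $P_W-P$ is a projection of rank at most $n$, and so

$$\sqrt{\dim W}\,\|M-R\|_{HS}\ge\operatorname{tr}((M-R)P)=\operatorname{tr}(MP)\ge\frac m2-\sqrt n\,\|M\|_{HS}.$$

Take $I=\lceil C_1n^{2/d}\rceil$, with $C_1=C_1(d)$ so large that the right side is at least $m/4$ for all $i\ge I$. Then

$$\Big|\int a^{\otimes(2i+1)}d\lambda\Big|^2\ge\frac cn\qquad(I\le i\le2I).$$

For $t=I^{-1/2}$ and these $i$, we have $\cos^{2i+1}t\le\exp(-1)$. So (11) gives $\|\tilde u\|_t^2\ge c/n$. The measure $\kappa_t$ has mass $\pi/t$, so Hölder's inequality gives $\|u\|_{(p)}\ge c\,t^{1/2-1/p}\|\tilde u\|_t$. Since $t\asymp n^{-1/d}$, this is the second estimate. □

## 8. Discussion

In the critical norms considered here, squared variation is the exact asymptotic price of accuracy for each jump-free function. Networks that asymptotically minimize the error also asymptotically minimize the $\ell_1$-norm of their output weights, although no penalty is imposed on them. In the homogeneous setting their hidden units recover the integral representation. Theorem 7.1(iii) shows that Kahane's theorem does not extend to $\mathbb R^d$ in the supremum norm, and that $p=2$ is the largest exponent for which it has an analogue in this family of norms.

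The results also bear on the hypotheses of the bound $\|f\|_{G,\mathcal X}\le\|w\|_{\mathcal L^1}$. Theorem 5.1 establishes it in spaces where Bochner integration is unavailable, and it needs no description of the dual space. By Theorem 7.1(ii), the bound fails in the norm $\|\cdot\|_{(1)}$, even though the perceptrons are bounded there and $w$ is integrable. So the commutativity assumption in Kůrková (2012, Theorem 5.1) cannot simply be omitted.

Our lower bounds concern the critical norms and imply none in $\mathcal L^2$. They do not apply to smooth sigmoids, which violate (R3). We have not determined whether the limit in Theorem 7.1(i) exists for $1<p<2$.

## Appendix

We use Bonami's inequality (Bonami, 1970): a polynomial $Q$ of degree at most two in independent uniform signs satisfies $\mathbb EQ^4\le81(\mathbb EQ^2)^2$. The following lemma is a consequence of it by standard dyadic chaining.

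**Lemma A.1.** *Let $Z_t=\sum_Ia_I(t)\prod_{i\in I}\epsilon_i$, where $I$ ranges over the subsets of $\{1,\dots,n\}$ with one or two elements. Suppose that each $a_I$ is continuous on $[0,\tau]$ with finite total variation $v_I$. Then*

$$\mathbb E\sup_{t\le\tau}|Z_t-Z_0|\le19\Big(\sum_Iv_I^2\Big)^{1/2}.$$

**Proof.** Put $\omega(t)=\sum_Iv_I\operatorname{Var}_{[0,t]}a_I$. This function is continuous and nondecreasing, and it runs from 0 to $L=\sum_Iv_I^2$. For $r\le t$,

$$\mathbb E(Z_t-Z_r)^2=\sum_I\big(a_I(t)-a_I(r)\big)^2\le\omega(t)-\omega(r).$$

Hence $Z_t=\zeta_{\omega(t)}$ for a process $\zeta$ on $[0,L]$ with continuous paths, and $\mathbb E(\zeta_y-\zeta_x)^4\le81(y-x)^2$.

The largest absolute increment of $\zeta$ over the $2^j$ dyadic intervals of generation $j$ has expectation at most

$$\big(2^j\cdot81\cdot4^{-j}L^2\big)^{1/4}=3\cdot2^{-j/4}\sqrt L.$$

Every dyadic point is reached from 0 by at most one interval from each generation. Summing over $j\ge0$ gives the constant $3/(1-2^{-1/4})<19$. □
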